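# How Much Does Predictability Help in Sensor Selection?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the sensor selection problem of Aggarwal, Bar-Noy and Shamoun, each unselected stream is predicted from one selected stream by regression. With arbitrary links and link errors, $1-1/e$ is the best approximation factor for the reduction in error. We determine how far this factor improves when all pairs are linked, the errors are true least-squares errors of standardized streams, and reduction is measured against predicting the mean. Suppose that some feasible selection is, on average, as accurate as a regression with correlation $\rho$. For every fixed regression window, and unless $NP\subseteq BPP$, the best factor achievable in randomized polynomial time is $1-1/e+\exp(-(\pi/2+o(1))/\rho)$ as $\rho\to0$. With uniform costs it is $1-1/e+\Theta(\rho^2)$. Thus predictability breaks the covering barrier, but non-uniform costs make the gain exponentially smaller. The lower bounds use streams built from an interpolation formula, and the algorithms are analyzed with the dual inequality.**

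## I. Introduction

Sensor selection saves resources because streams predict one another. Aggarwal, Bar-Noy and Shamoun [1] label each link between two sensors with a regression error, and ask for a set of sensors of bounded cost that maximizes the reduction in error. They give a greedy algorithm with factor $(e-1)/(2e-1)$. They also show that $1-1/e$ is achievable and, under a complexity assumption, optimal.

Their hardness proof writes a set system into the links, and the streams play no part in it. Their experiments, however, also use the complete graph, where every error is dictated by the data. Such errors are not arbitrary. Streams that are well predicted by a common sensor tend to be correlated, so a stream that loses its best predictor may still find a second one.

We ask what this is worth. Call an instance *$\rho$-predictable* if some feasible selection has average error at most $\sqrt{1-\rho^2}$, the error of a regression with correlation $\rho$. For completely linked $\rho$-predictable instances with window $w$, we prove the following bounds on the amount by which the approximation factor can exceed $1-1/e$. Here $\rho$ and $w$ are fixed.

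| Costs | Achievable | Not achievable unless $NP\subseteq BPP$ |
|---|---|---|
| general (small $\rho$) | $\rho^{2w+15}\,e^{-\pi/(2\rho)}$ | $3\,e^{-\pi/(2\rho)}$ |
| uniform | $\Omega(\rho^2/w^4)$ | any constant above $\rho^2/e$ |

The difference between the rows comes from parity. Consider a walk that alternates between streams and their predictors. After two steps it reaches another stream, whose correlation with the first is about $\rho^2$ or more. With uniform costs we can afford to select that stream. With general costs we may have to continue to a predictor, after an odd number of steps. One might expect a correlation of $\rho^3$ there. In fact, the correlations at all odd distances beyond one can be cancelled simultaneously, down to about $e^{-\pi/(4\rho)}$ and no further.

Section II states the problem, and Section III constructs the link errors that we need. Section IV gives the algorithms and Section V the lower bounds. Section VI discusses earlier work, and Section VII concludes.

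## II. The Sensor Selection Problem

Each sensor $i$ has a cost $c_i\ge0$ and an importance $u_i\ge0$, with $\sum_i u_i=1$. A set is feasible if its cost is at most $B$. All pairs of sensors are linked.

The readings of sensor $j$ at times $w,w+1,\dots$ form a vector $y_j$, standardized to mean zero and length one. Let $L_i$ be the span of the copies of stream $i$ delayed by $0,\dots,w-1$ steps, so $y_i\in L_i$ and $\dim L_i\le w$. Let $r_{ij}$ be the length of the projection of $y_j$ on $L_i$. The root mean-square error of predicting $j$ from $i$, relative to that of predicting the mean, is $p_{ij}=\sqrt{1-r_{ij}^2}$. An unpredicted stream has error $q_j=1$. The reduction in error is therefore

$$F(S)=\sum_j u_j\max_{i\in S}b_{ij},\qquad b_{ij}=\varphi(r_{ij}),\qquad \varphi(r)=1-\sqrt{1-r^2},$$

with $F(\emptyset)=0$. The experiments of [1] use a larger common value of $q_j$. With complete links, this only adds a constant to the value of every nonempty selection.

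The function $F$ is monotone, submodular and at most 1. Let $\mathrm{OPT}$ be its maximum over feasible sets. An instance is $\rho$-predictable exactly when $\mathrm{OPT}\ge\varphi(\rho)$. Since $\varphi(r)/r^2$ increases from $1/2$ to $1$,

$$r^2/2\le\varphi(r)\le r^2,\qquad \varphi(\lambda r)\le\lambda^2\varphi(r)\quad(0\le\lambda\le1).\tag{1}$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $x(N)=\sum_{i\in N}x_i$. Algorithms are randomized and succeed with probability at least $2/3$. Irrational quantities are computed to sufficient precision, for which all our bounds leave room.

## III. Link Error Modeling

Every correlation matrix arises from regression, whatever the window.

*Lemma 1:* Let $M$ be positive semidefinite with unit diagonal. For every $w$ there are standardized streams with $r_{ij}=|M_{ij}|$. They can be computed to any constant accuracy in polynomial time.

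*Proof:* Write $M$ as a Gram matrix, and replace each vector $y$ by $(y,-y)/\sqrt2$ to make its mean zero. Place its coordinates at times $w,2w,\dots$, with zeros elsewhere. A copy delayed by $1,\dots,w-1$ steps is orthogonal to every $y_j$. Hence $r_{ij}=|\langle y_i,y_j\rangle|$. ■

Our correlations will be signed mixtures of the sequences $\sigma^d$, where $d$ is a distance. The next lemma gives a mixture that nearly vanishes for every $d\ge2$. It adapts the classical interpolation formula behind Bernstein's inequality [2].

*Lemma 2:* For $A>0$ and $m\in\mathbb Z$, let

$$\mu_m=\frac{(-1)^m}{\pi^2(m+\frac12)^2},\qquad \sigma_m=\tanh\frac{(m+\frac12)\pi}{A}.$$

Then $\sum_m|\mu_m|=1$, and for every integer $d\ge1$,

$$\Big|\sum_m\mu_m\sigma_m^d-\frac{\mathbf 1[d=1]}{A}\Big|\le\frac{4}{\pi A\sinh(\pi A/4)}.$$

*Proof:* The first claim is the identity $\sum_m(m+\frac12)^{-2}=\pi^2$. For the second, integrate $(\tanh s)^d/(s^2\cos As)$ around the rectangle $|\mathrm{Im}\,s|\le\pi/4$, $|\mathrm{Re}\,s|\le N\pi/A$, for an integer $N\to\infty$. In this rectangle $\tanh$ is analytic and has modulus at most 1.

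The residue at 0 is $\mathbf 1[d=1]$, and the residue at $(m+\frac12)\pi/A$ is $-A\mu_m\sigma_m^d$. On the vertical sides $|\cos As|\ge1$, so their contribution tends to zero. On each horizontal side $|\cos As|\ge\sinh(\pi A/4)$ and $\int|s|^{-2}|ds|\le4$. The sum of all residues thus has modulus at most $8/(2\pi\sinh(\pi A/4))$. Divide by $A$. ■

## IV. Sensor Selection Algorithms

We round a linear program and identify two sources of gain over $1-1/e$. We then show that the geometry of regression prevents both from being too small.

### A. Linear Programming Formulation

A *demand* is a pair $\omega=(j,s)$ with $0\le s<1$. We give demands the probability measure $u_j\,ds$ and put $N_\omega=\{i:b_{ij}>s\}$. Then $F(S)$ is the measure of the demands for which $S$ meets $N_\omega$.

Fix a small constant $\eta>0$. Starting from $\Gamma=\emptyset$, add sensors of an optimal solution as long as one of them raises $F(\Gamma)$ by more than $\eta$. This ends with $|\Gamma|\le1/\eta$, so we can guess $\Gamma$ by enumeration.

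Let $B'=B-c(\Gamma)$. Consider vectors $x$ with entries in $[0,1]$ and $\sum_i c_ix_i\le B'$, supported on the sensors $i\notin\Gamma$ with $F(\Gamma\cup\{i\})-F(\Gamma)\le\eta$. Put $m_\omega=\infty$ if $\Gamma$ meets $N_\omega$, and $m_\omega=x(N_\omega)$ otherwise. Note that $m_{j,s}$ is non-increasing in $s$. We choose $x$ to maximize

$$v=\int\min(1,m_\omega)\,d\omega.$$

This is a linear program of polynomial size, and $\mathrm{OPT}\le v\le1$.

To *sample at rates* $x$ is to take each $i$ independently with probability $1-e^{-x_i}$. Together with $\Gamma$, such a sample has expected value

$$G=\int(1-e^{-m_\omega})\,d\omega=(1-1/e)v+D,\qquad D=\int h(m_\omega)\,d\omega,$$

where $h(m)=1-e^{-m}-(1-1/e)\min(1,m)$. Concavity on $[0,1]$ and on $[1,\infty)$ gives

$$h(m)\ge\tfrac17\min(m,|m-1|,1).\tag{2}$$

The slack $D$ is the first source of gain. The second is overlap among the demands served by one sensor. Define

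$$\Omega_i=\{\omega:i\in N_\omega,\ m_\omega\le2\},\qquad W_i=\int_{\omega:\,i\in N_\omega}\frac{3\,d\omega}{1+m_\omega},$$

$$K=\sum_{i:\,W_i>0}\frac{x_i}{W_i}\int_{\Omega_i}\int_{\Omega_i}x(N_\omega\cap N_{\omega'})\,d\omega\,d\omega'.$$

The measure of $\Omega_i$ is at most $W_i$. Moreover,

$$\sum_i x_iW_i\le3v,\qquad W_i\le3\eta\ \text{ whenever }x_i>0.\tag{3}$$

### B. Two-Round Rounding Algorithm

The algorithm in Figure 1 spends half of the budget at random. It then favors the sensors whose demands were covered less than expected. Here $\tau\le1/4$ is a small absolute constant.

```
Algorithm TwoRoundSelect(Γ, x)
begin
  Sample R1 at rates x/2;
  I(ω) = 1 if Γ ∪ R1 misses N(ω), and 0 otherwise;
  X(i) = integral over Ω(i) of I(ω) − E[I(ω)];
  g(i) = X(i)/W(i), or 0 if W(i) = 0;
  Sample R2 at rates x(i)·(1/2 + τ·g(i));
  S = Γ ∪ R1 ∪ R2;
  while S is over budget, delete the sensor of positive cost
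    in S \ Γ with the least loss of F per unit cost;
  return S;
end
```

Fig. 1. Two-round rounding

*Lemma 3:* There is an absolute constant $c_0>0$ with the following property. For every $\xi\in(0,1)$, if $\eta$ is small enough in terms of $\xi$, then the best of $O(1/\xi)$ runs has value at least $(1-1/e)v+D+c_0K-3\xi$ with probability at least $2/3$.

*Proof:* We first study $S$ before the deletions. Integrals range over demands with finite $m=m_\omega$. Let $\Delta_\omega=\sum_{i\in N_\omega}x_ig_i$. Since $|g_i|\le1$, we have $|\Delta_\omega|\le m$. Taylor's theorem gives

$$U:=\mathbb E[1-F(S)\mid R_1]=\int I_\omega e^{-m/2-\tau\Delta_\omega}\le\int I_\omega e^{-m/2}(1-\tau\Delta_\omega)+\tau^2\int e^{-m/4}\Delta_\omega^2.$$

*Mean.* Let $Q=\sum_i x_iW_i\,\mathbb E[g_i^2]$. We have

$$\mathrm{Cov}(I_\omega,I_{\omega'})=e^{-(m_\omega+m_{\omega'})/2}\big(e^{x(N_\omega\cap N_{\omega'})/2}-1\big)\ge0.$$

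Hence $Q\gtrsim K$, and $\mathbb E[I_\omega g_i]\ge0$ for all $\omega$ and $i$. Keeping only the terms with $\omega\in\Omega_i$ gives $\int e^{-m/2}\,\mathbb E[I_\omega\Delta_\omega]\ge Q/e$.

Also $\Delta_\omega^2\le m\sum_{i\in N_\omega}x_ig_i^2$ and $me^{-m/4}\lesssim1/(1+m)$. The last term in the bound on $U$ therefore has mean $O(\tau^2Q)$. For small $\tau$ we obtain $\mathbb E F(S)\ge G+c_0K$.

*Variance.* Toggle the membership of a sensor $k$ in $R_1$, and write $\delta$ for the resulting change. Then

$$|\delta U|\le\int_{k\in N_\omega}e^{-m/4}+\int e^{-m/4}\sum_{i\in N_\omega}x_i|\delta g_i|\lesssim W_k+\sum_i x_i|\delta X_i|\le W_k+\int_{\Omega_k}m\le3W_k.$$

The Efron–Stein inequality and (3) give $\mathrm{Var}\,U\lesssim\sum_kx_kW_k^2\lesssim\eta$.

Given $R_1$, the same inequality bounds the variance of $F(S)$ by $\mathbb E\sum_{k\in R_2}\ell_k^2$, where $\ell_k$ is the loss from removing $k$ from $R_2$. By submodularity, $\ell_k\le\eta$ and $\sum_k\ell_k\le1$. Thus $\mathrm{Var}\,F(S)\lesssim\eta$.

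*Budget.* Since $\mathbb Eg_i=0$, the expected cost of $S\setminus\Gamma$ is at most $B'$. By Markov's inequality, this cost is at most $(1+\xi)B'$ with probability at least $\xi/2$. Let $\eta$ be a small multiple of $\xi^3$. By Chebyshev's inequality, $F(S)\ge\mathbb EF(S)-\xi$ except with probability $\xi/4$. Both events therefore hold with probability at least $\xi/4$.

In that case, consider the deletions. At each step the losses of the individual sensors sum to at most 1, so the deleted sensor loses at most $1/B'$ per unit cost. All deletions but the last have total cost at most $\xi B'$, and so lose at most $\xi$. The last loses at most $\eta\le\xi$. ■

### C. General Costs

*Theorem 1:* There is an absolute constant $\rho_0>0$ such that, for all fixed $0<\rho\le\rho_0$ and $w\ge1$, completely linked $\rho$-predictable instances can be approximated in randomized polynomial time within

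$$1-1/e+\rho^{2w+15}e^{-\pi/(2\rho)}.$$

*Proof:* We show that

$$D+K\gtrsim\rho^{14}(\rho/3)^we^{-\pi/(2\rho)}.\tag{4}$$

Since $\mathrm{OPT}\le v\le1$, Lemma 3 with a small enough $\xi$ then proves the theorem. We may assume $D\le\rho^6$.

**(1) Well-predicted streams.** By averaging and (1), there is a level $\theta$ between $(1-2\rho)\varphi(\rho)$ and $(1-\rho)\varphi(\rho)$ with

$$\sum_j u_jh(m_{j,\theta})\le2D/\rho^3.\tag{5}$$

Write $N_j=N_{j,\theta}$ and $m_j=m_{j,\theta}$, and let

$$J=\{j:u_j>0,\ m_j\ge1/2,\ m_{j,\theta/2}\le2\}.$$

By (2), we have $v\le\theta+u\{j:m_j\ge1/2\}+7D$ and $u\{j:m_{j,\theta/2}>2\}\le14D/\theta$. Since $v-\theta\ge\rho^3/2$, it follows that $u(J)\ge\rho^3/4$. By (1), $r_{ij}\ge(1-2\rho)\rho$ for all $i\in N_j$.

**(2) A random walk.** Take a $\rho$-net of the unit sphere of each $L_i$, with at most $M=(3/\rho)^w$ points. A *port* of sensor $i$ is a pair $a=(i,\zeta_a)$ with $\zeta_a$ in this net.

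For each $j\in J$ and $i\in N_j$ with $x_i>0$, join $j$ to the port $a$ of $i$ nearest to the normalized projection of $y_j$ on $L_i$. Then $\langle y_j,\zeta_a\rangle\ge(1-3\rho)\rho$. Give this edge the weight

$$\nu(j,a)=\frac{u_jx_i}{u(J)\,m_j}.$$

The weights sum to 1. Let $j_0,a_1,j_2,a_3,\dots$ be the random walk on this weighted graph, started at $j$ with probability $u_j/u(J)$. For odd $t$ put $\gamma_t=\mathbb E\langle y_{j_0},\zeta_{a_t}\rangle$. Thus $\gamma_1\ge(1-3\rho)\rho$.

**(3) Some later correlation survives.** The transition operator $P$ is a self-adjoint contraction with respect to the stationary measure. Let $Y$ assign to each vertex its unit vector. By reversibility, $\gamma_t=\langle Y,P^tY\rangle$ for odd $t$.

Put $A=1/\rho+6$, and consider the odd function

$$\psi(\sigma)=\sin\big(A\operatorname{artanh}((1-\rho)\sigma)\big)=\sum_{t\text{ odd}}\psi_t\sigma^t.$$

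On the unit disk $|\mathrm{Im}\operatorname{artanh}|<\pi/4$. Cauchy's estimate therefore gives $|\psi_t|\le(1-\rho)^te^{\pi A/4}$, so $\sum_t|\psi_t|\le e^{\pi A/4}/\rho$.

Since $|\psi|\le1$ on $[-1,1]$, we have $\sum_t\psi_t\gamma_t=\langle Y,\psi(P)Y\rangle\le1$. But for small $\rho$,

$$\psi_1\gamma_1\ge(1+6\rho)(1-\rho)(1-3\rho)\ge1+\rho.$$

Hence some odd $t\ge3$ satisfies

$$|\gamma_t|\ge\epsilon:=\rho^2e^{-\pi A/4}\gtrsim\rho^2e^{-\pi/(4\rho)}.$$

Say that the walk *returns* if the sensor of $a_t$ lies in $N_{j_0}$.

**(4) Walks that do not return give slack.** Given $j_0=j$, the port $a_t$ belongs to sensor $i$ with some probability $p_i\le2x_i$, because this bound holds for the last step from every stream. Consequently,

$$\sum_{i\notin N_j}p_ib_{ij}\le\int_0^\theta\min\big(1,2(m_{j,s}-m_j)\big)\,ds\le14\int_0^\theta\big(h(m_{j,s})+h(m_j)\big)\,ds.$$

The last step uses (2) and $m_{j,s}\ge m_j\ge1/2$. By (5), the mean of this quantity over $j_0$ is $O(D/\rho^4)$.

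Every port $a$ of $i$ satisfies $\langle y_j,\zeta_a\rangle^2\le r_{ij}^2\le2b_{ij}$. The Cauchy–Schwarz inequality now gives

$$\epsilon\le\Pr[\text{return}]+O(\sqrt D/\rho^2).$$

So either $D\gtrsim\rho^4\epsilon^2$, which proves (4), or $\Pr[\text{return}]\ge\epsilon/2$. Assume the latter.

**(5) Walks that return give overlap.** Considering the last step, we have $\Pr[\text{return}]\le2\,\mathbb E\,x(N_{j_0}\cap N_{j_{t-1}})$. The kernel $x(N_j\cap N_l)$ is positive semidefinite, and $P^2$ is a positive semidefinite contraction on functions on $J$. Replacing $t-1$ by 2 therefore cannot decrease this expectation. With $\nu(a)=\sum_j\nu(j,a)$, we get

$$\frac\epsilon4\le\sum_a\frac1{\nu(a)}\sum_{j,l}\nu(j,a)\nu(l,a)\,x(N_j\cap N_l).$$

Call a port $a$ of $i$ *light* if $\nu(a)<\epsilon x_iW_i/(48M)$. By (3), light ports have total weight at most $\epsilon/16$. As $x(N_j)\le2$, they contribute at most $\epsilon/8$. For the other ports we use $\nu(j,a)\le2u_jx_i/u(J)$, and obtain

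$$\sum_i\frac{x_i}{W_i}\sum_{j,l\in J:\ i\in N_j\cap N_l}u_ju_l\,x(N_j\cap N_l)\gtrsim\frac{\epsilon^2u(J)^2}{M}.$$

If $j\in J$, $i\in N_j$ and $\theta/2\le s\le\theta$, then $(j,s)\in\Omega_i$ and $N_{j,s}\supseteq N_j$. Thus $K$ is at least $\theta^2/4$ times the left side. This gives $K\gtrsim\epsilon^2\rho^{10}/M$, which proves (4). ■

### D. Uniform Costs

With uniform costs, a little of the budget can be moved to the predicted streams themselves.

*Theorem 2:* For all fixed $0<\rho\le1$ and $w\ge1$, completely linked $\rho$-predictable instances with uniform costs can be approximated in randomized polynomial time within $1-1/e+\Omega(\rho^2/w^4)$.

*Proof:* We may take unit costs and an integer remaining budget $k=B'$. Since $v\ge\mathrm{OPT}\ge\rho^2/2$, it suffices to reach the value $(1-1/e)v+\Omega(v^2/w^4)$. Let $\lambda=c_1v/w^4$ for a small absolute constant $c_1$. If $D+K\ge\lambda v$, Lemma 3 suffices. Assume otherwise.

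Let $\theta_j=\sup\{s:m_{j,s}\ge1/2\}$, or 0 if there is no such $s$. Redefine

$$a_j=u_j\theta_j,\qquad N_j=N_{j,\theta_j/2},\qquad J=\{j:\theta_j\ge v/4,\ m_{j,\theta_j/4}\le2\}.$$

Below, $j$ and $l$ range over $J$. We have $\sum_ja_j\le2v$, and (2) gives $\sum_ja_j\ge3v/4-35D\ge v/2$. Also $1/2\le x(N_j)\le2$, and $r_{ij}^2\ge\theta_j/2$ for $i\in N_j$.

Put $A_i=\sum_{j:\,i\in N_j}a_j$, so that $\sum_i x_iA_i\ge v/4$. Call $i$ *good* if $A_i\ge\max(W_i/48,\ v/(16k))$. By (3), the good sensors contribute at least $v/8$ to this sum. Define $H_{jl}=\sum x_i/A_i$, where the sum is over the good $i\in N_j\cap N_l$. We claim that

$$\sum_la_lH_{jl}\le2,\qquad\sum_{j,l}a_ja_lH_{jl}^2\lesssim\frac{kK}{v},\qquad\sum_{j,l}u_ju_l\sqrt{\theta_j\theta_l}\,|\langle y_j,y_l\rangle|H_{jl}\ge\frac{v}{16w^2}.\tag{6}$$

The first sum is at most $x(N_j)$. In the second, bound one factor $H_{jl}$ by $(16k/v)\,x(N_j\cap N_l)$, and use $1/A_i\le48/W_i$ in the other. Then compare with the contribution to $K$ of the demands $(j,s)$ with $\theta_j/4\le s\le\theta_j/2$.

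For the third, fix a good $i$ and an orthonormal basis of $L_i$. The absolute coordinates of $y_j$ in this basis sum to at least $r_{ij}$. Some basis vector $\zeta$ therefore satisfies

$$\sum_{j:\,i\in N_j}u_j\sqrt{\theta_j}\,|\langle y_j,\zeta\rangle|\ge\frac{A_i}{\sqrt2\,w}.$$

For suitable signs, $\|\sum_{j:\,i\in N_j}\pm u_j\sqrt{\theta_j}\,y_j\|^2\ge A_i^2/(2w^2)$. Expanding, multiplying by $x_i/A_i$ and summing over good $i$ completes the proof of (6).

Let $\hat x_l=ka_l/(2v)$ on $J$, and zero elsewhere. Put

$$P_{jl}=\min(a_lH_{jl},\lambda\hat x_l),\qquad Z=\sum_{j,l}u_jP_{jl}\langle y_j,y_l\rangle^2.$$

Apply Cauchy–Schwarz to the third inequality of (6), omitting the terms that vanish. Using $u_l\le4a_l/v$ and the other two inequalities,

$$\frac{v^2}{256w^4}\le Z\sum_{j,l}\frac{a_ju_la_lH_{jl}^2}{P_{jl}}\le Z\Big(\sum_{j,l}a_ju_lH_{jl}+\frac8{\lambda k}\sum_{j,l}a_ja_lH_{jl}^2\Big)\lesssim Z\Big(1+\frac K{\lambda v}\Big).$$

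Thus $Z\gtrsim v^2/w^4$, with a constant independent of $c_1$.

Now sample at the rates $x'=(1-\lambda)x+\lambda\hat x$, which sum to at most $k$. For $\omega=(j,s)$ let $P_\omega=\sum_{l\in N_\omega}P_{jl}\le2$, with $P_\omega=0$ for streams outside $J$. Since $y_l\in L_l$, we have $b_{lj}\ge\langle y_j,y_l\rangle^2/2$, so $\int P_\omega\ge Z/2$.

By concavity, $\omega$ is covered with probability at least $(1-\lambda)(1-e^{-m_\omega})$. When $m_\omega\le2$, there is an additional term $e^{-2}(1-e^{-P_\omega})\ge P_\omega/20$. Demands with $m_\omega>2$ have measure at most $7D$, and $G\le v$. The expected value is therefore at least

$$G-\lambda v+(Z/2-14D)/20\ge(1-1/e)v-\lambda v+Z/40.$$

For small $c_1$ this is the required value. Finally, pipage rounding [3], [4] converts independent selection probabilities of sum at most $k$ into a set of at most $k$ sensors whose value is at least the expectation. ■

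## V. Hardness Results

To apply Lemma 2, we need a hard covering problem in which covering means Hamming distance one. We obtain it in two steps.

### A. Coverage with a Price

The first step is Feige's reduction [5], with a price in place of the budget. For a multiset $\mathcal E$ of subsets of $V$, let $\mathrm{cov}(C)$ be the fraction of its members that meet $C\subseteq V$.

*Lemma 4:* For every $\epsilon>0$ there is an $f$ such that, given $k\le|V|$ and a multiset $\mathcal E$ of sets of size at most $f$, it is NP-hard to distinguish the following cases.

- **Yes:** some $C$ of size $k$ has $\mathrm{cov}(C)=1$.
- **No:** every $C$ has $\mathrm{cov}(C)-|C|/(ek)\le1-2/e+\epsilon$.

*Proof:* A Label Cover instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$ with a map $\Pi_{ab}:\Sigma\to\Sigma$ on each edge. A labeling satisfies an edge if $\Pi_{ab}$ sends the label of $a$ to that of $b$. For every $\delta>0$ there is a $\Sigma$ for which it is NP-hard to tell whether all edges or at most a $\delta$ fraction can be satisfied [6], [7].

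Let $V=\mathcal A\times\Sigma$ and $k=|\mathcal A|$, and fix a large $m$. Choose uniformly a vertex $b\in\mathcal B$, independent neighbors $a_1,\dots,a_m$, and a map $\chi:\Sigma\to[m]$. Each outcome contributes to $\mathcal E$ the set of pairs $(a_s,\sigma)$ with $\chi(\Pi_{a_sb}(\sigma))=s$. A satisfying labeling meets all these sets.

In the other case, let $C_a$ be the list of labels of $a$ in $C$. Deleting a list lowers $\mathrm{cov}$ by at most $m/k$, so we may assume $|C_a|\le em$ for all $a$.

The projected lists of $a_1$ and $a_2$ intersect with probability at most $(em)^2\delta$. Otherwise, label each $a$ randomly from its list, and each $b$ by projecting a random entry from the list of a random neighbor. This would satisfy more than a $\delta$ fraction of the edges in expectation.

When all $m$ projected lists are disjoint, $C$ misses the set with probability at least $(1-1/m)^{\sum_s|C_{a_s}|}$. With $\beta=|C|/k$, Jensen's inequality gives

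$$\mathrm{cov}(C)\le1-(1-1/m)^{m\beta}+e^2m^4\delta.$$

Since $\max_{\beta\ge0}(1-e^{-\beta}-\beta/e)=1-2/e$, it suffices to take $m$ large and then $\delta$ small. ■

### B. Coverage on a Grid

The next lemma is a weighted form, under randomized reductions, of the Johnson Coverage Hypothesis of [8]. It serves here as a tool, and we include a proof so that the hypothesis need not be assumed.

*Lemma 5:* For every $\epsilon>0$ there is a $z$ and a randomized polynomial-time reduction from an NP-hard problem with the following output: a set $\mathcal L$ of axis-parallel lines in a grid $[N]^z$, probability weights $u$ on the grid points, and an integer $k'$. With high probability, $k'\max_gu_g\le\epsilon$ and the following holds.

- **Yes:** at most $k'$ lines of $\mathcal L$ suffice to cover weight 1.
- **No:** any $k'$ lines of $\mathcal L$ cover weight at most $1-1/e+O(\epsilon)$.

*Proof:* Take an instance from Lemma 4, with $n=|V|$, and fix $z\ge\max(3,f,f^2/\epsilon)$. Independently leave each of the $zN^{z-1}$ lines blank with probability $1/2$, and otherwise give it a uniform label from $V$. Let $\mathcal L$ consist of the labeled lines.

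Write $\ell_t(g)$ for the line through $g$ in direction $t$. For $E\in\mathcal E$ and an injection $\iota:E\to[z]$, say that $g$ *displays* $(E,\iota)$ if $\ell_{\iota(a)}(g)$ has label $a$ for every $a\in E$ and the other lines through $g$ are blank. With $E$ and $\iota$ uniform, set

$$\mathrm{wt}(g)=\mathbb E_{E,\iota}\big[2^zn^{|E|}\,\mathbf 1[g\text{ displays }(E,\iota)]\big].$$

This weight has mean 1 over the labels and is at most $\Lambda=2^zn^f$. Let $k_0=zN^{z-1}k/(2n)$ and $\kappa=2n/(ekz)\le\Lambda$. For $\mathcal C\subseteq\mathcal L$, define

$$\Phi(\mathcal C)=\mathbb E_g\Big[\mathrm{wt}(g)\,\mathbf 1[\mathcal C\text{ covers }g]-\kappa\sum_t\mathbf 1[\ell_t(g)\in\mathcal C]\Big],$$

where $g$ is uniform. The subtracted term equals $|\mathcal C|/(ek_0)$. We bound $\Phi$ in the No case.

*One rule.* A *rule* assigns a set $C_\ell\subseteq V$ to every line, and selects the lines whose labels lie in their sets. For a fixed rule, the mean of $\Phi$ over the labels is

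$$\mathbb E_g\Big[\Pr_{E,\iota}\big[\exists a\in E:\ a\in C_{\ell_{\iota(a)}(g)}\big]-\frac1z\sum_t\frac{|C_{\ell_t(g)}|}{ek}\Big].$$

Fix $g$. Give each $a\in V$ an independent uniform direction $t(a)$, and let $C=\{a:a\in C_{\ell_{t(a)}(g)}\}$. On any $E$, these directions are within total variation distance $f^2/z$ of a uniform injection. The bracket is thus at most

$$\mathbb E\big[\mathrm{cov}(C)-|C|/(ek)\big]+\epsilon\le1-2/e+2\epsilon.$$

Changing one label changes $\Phi$ by at most $2\Lambda/N^{z-1}$. By McDiarmid's inequality, $\Phi$ exceeds its mean by $\epsilon$ with probability at most

$$\exp\big(-\epsilon^2N^{z-1}/(2z\Lambda^2)\big).\tag{7}$$

*Few rules suffice.* Fix any labels and any $\mathcal C$, and let $M=\lceil(z\Lambda/\epsilon)^2\rceil$. For $t=1,\dots,z$ in turn, we replace the part of $\mathcal C$ in direction $t$.

For a line $\ell$ in this direction and $a\in V$, let $\Psi(\ell,a)$ be the average over $g\in\ell$ of the following quantity. It is zero if a current line in another direction covers $g$. Otherwise it is the weight that $g$ would have if $\ell$ were labeled $a$. Selecting a line $\ell$ with label $a$ adds $(\Psi(\ell,a)-\kappa)/N^{z-1}$ to $\Phi$, regardless of the other choices in direction $t$.

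Estimate $\Psi$ by its average $\tilde\Psi$ over $M$ independent random values of coordinate $t$. Each estimate has mean absolute error at most $\Lambda/\sqrt M\le\epsilon/z$. Fix values for which the errors at the actual labels sum to at most $N^{z-1}\epsilon/z$. Put $C_\ell=\{a:\tilde\Psi(\ell,a)\ge\kappa\}$, and select accordingly. A wrong decision on a line costs at most its estimation error divided by $N^{z-1}$, so $\Phi$ falls by at most $\epsilon/z$.

After $z$ steps we have a rule whose selection has value at least $\Phi(\mathcal C)-\epsilon$. Its sets in direction $t$ are determined by the labels and current memberships of the at most $zMN^{z-2}$ lines inside the $M$ sampled hyperplanes. The rule therefore belongs to a family of at most $(2n+2)^{z^2MN^{z-2}}$ rules that is fixed before the labels are drawn.

For a sufficiently large $N$ polynomial in $n$, (7) permits a union bound over this family. Hence, with high probability, $\Phi(\mathcal C)\le1-2/e+4\epsilon$ for all $\mathcal C$.

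*The budget.* Let $k'=\lfloor(1+\epsilon)k_0\rfloor$, and let $u$ be $\mathrm{wt}$ normalized. McDiarmid's inequality also gives $|\mathbb E_g\mathrm{wt}(g)-1|\le\epsilon$ with high probability. The No case now follows from the bound on $\Phi$. Moreover $k'\max_gu_g=O(z\Lambda/N)\le\epsilon$.

In the Yes case, select the lines whose labels lie in the cover $C$. With high probability there are at most $k'$ of them. Every point of positive weight displays a member of $\mathcal E$, so it is covered. ■

### C. Hard Streams

Represent a grid point $g$ by the set $\{(t,g_t):t\in[z]\}$, and a line by the $z-1$ pairs common to its points. Let $d$ be the Hamming distance between these sets. A point is at distance 1 from the lines through it and at distance at least 3 from the others. Distinct points are at distance at least 2.

For $|\sigma|\le1$, the matrix $\sigma^d$ is positive semidefinite with unit diagonal, since it is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$.

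*Theorem 3:* Assume $NP\not\subseteq BPP$, and fix $w\ge1$. On completely linked $\rho$-predictable instances, no randomized polynomial-time algorithm achieves

**(a)** the factor $1-1/e+3e^{-\pi/(2\rho)}$ with general costs, for any fixed $\rho>0$ below an absolute constant; or

**(b)** a constant factor above $1-1/e+\rho^2/e$ with uniform costs, for any fixed $0<\rho<1$.

*Proof:* Take the instance of Lemma 5. The sensors are the grid points, with importance $u$, and the lines of $\mathcal L$, with importance zero. The budget is $k'$.

(a) Lines cost 1 and points cost $k'+1$, so only lines can be selected. Apply Lemma 2 with $A=1/\rho-\rho$. Prescribe the correlation $\sum_m\mu_m\sigma_m^d$ between a point and a line, and $\sum_m|\mu_m|\sigma_m^d$ between two sensors of the same kind.

The $m$-th term is $|\mu_m|$ times the matrix $\sigma_m^d$, conjugated by a diagonal matrix of signs. The sum is thus positive semidefinite with unit diagonal, and Lemma 1 realizes it by streams.

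By Lemma 2, a point and a line that misses it have absolute correlation at most

$$\beta=\frac4{\pi A\sinh(\pi A/4)}=\Big(\frac8\pi+o(1)\Big)\rho\,e^{-\pi/(4\rho)}\qquad(\rho\to0).$$

All incident pairs have the same correlation $r\ge1/A-\beta\ge\rho+\rho^3-\beta>\rho$. In the Yes case $\mathrm{OPT}\ge\varphi(r)$, so the instance is $\rho$-predictable. In the No case, (1) gives

$$\frac{\mathrm{OPT}}{\varphi(r)}\le1-\frac1e+\frac{\beta^2}{er^2}+O(\epsilon)\le1-\frac1e+\Big(\frac{64}{e\pi^2}+o(1)\Big)e^{-\pi/(2\rho)}+O(\epsilon).$$

Since $64/(e\pi^2)<2.4$, an algorithm with the stated factor separates the two cases once $\epsilon$ is small enough. We run it for its time bound, check feasibility, and evaluate its output. The gap is constant and $\varphi$ is uniformly continuous, so constant accuracy in the correlations suffices.

(b) All sensors cost 1. Use the correlations $\sigma^d$, with $\sigma$ slightly above $\rho$. In the Yes case $\mathrm{OPT}\ge\varphi(\sigma)>\varphi(\rho)$.

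In the No case, the selected points have total importance at most $\epsilon$. Any other point that lies on no selected line has error reduction at most $\varphi(\sigma^2)\le\sigma^2\varphi(\sigma)$. Hence

$$\mathrm{OPT}\le\varphi(\sigma)\,(1-1/e+\sigma^2/e)+O(\epsilon).$$

Take $\epsilon$ and $\sigma-\rho$ small, and conclude as in (a). ■

## VI. Related Work

The model is due to [1], whose hardness result comes from budgeted maximum coverage [9], [5]. Sviridenko [10] obtains $1-1/e$ for every monotone submodular function under a budget. Baliga, Xie and Byju [11] determine the exact factor, about $0.42944$, of the greedy-or-singleton rule in that generality. To our knowledge, no factor above $1-1/e$ was known for the instances considered here, and no lower bound of this strength was known for them. Das and Kempe [12] study joint regression on all selected variables, which is a different objective.

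Factors above $1-1/e$ are known for coverage with bounded frequency [3], and for selecting a constant fraction of the sets [13]. The closest algorithmic work is that of Bhore, Chan and Manurangsi [14], who beat $1-1/e$ for set systems of linear shallow cell complexity. They too distinguish cases according to the slack in the linear program. Our instances need not have any of these properties. Fixing a random half of a solution and adapting the remainder is an idea used by Barak et al. [15].

The closest hardness work is that of Cohen-Addad, Karthik and Lee [8], who formulate the Johnson Coverage Hypothesis and use it to embed covering problems in $\ell_p$. The sampling step in Lemma 5 follows the method of Goldreich, Goldwasser and Ron [16] for dense graph partitioning. Signed sums of positive semidefinite kernels appear in Krivine's bound on the Grothendieck constant [17]. That inner products of bounded vectors can approximate Hamming distance one, independently of the dimension, is known in communication complexity [18]. Our contribution is the sharp exponential rate and the proof that it governs approximability in both directions.

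## VII. Conclusion

For completely linked networks and a fixed window, we determined the gain over $1-1/e$ that predictability allows, assuming $NP\not\subseteq BPP$. It is $e^{-\pi/(2\rho)}$ up to a power of $\rho$ for general costs and small $\rho$, and $\Theta(\rho^2)$ for uniform costs.

The algorithms need their assumption on the links. With an arbitrary link graph, identical streams already encode maximum coverage, and $1-1/e$ is optimal even at $\rho=1$. Their running time also has a large exponent depending on $\rho$ and $w$, so their purpose is to show that the lower bounds are tight. The correct dependence on large windows remains open.

## References

[1] C. C. Aggarwal, A. Bar-Noy, and S. Shamoun, "On sensor selection in linked information networks," in *DCOSS*, 2011.

[2] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[3] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

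[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[5] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[6] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[7] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[8] V. Cohen-Addad, Karthik C. S., and E. Lee, "Johnson Coverage Hypothesis: Inapproximability of k-means and k-median in $\ell_p$-metrics," in *SODA*, 2022.

[9] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inf. Process. Lett.*, vol. 70, 1999.

[10] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, vol. 32, 2004.

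[11] K. Baliga, A. Xie, and A. Byju, "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$," arXiv:2611.13575, 2026.

[12] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *ICML*, 2011.

[13] Y. Filmus, R. Schwartz, and A. V. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint," arXiv:2411.05553, 2024.

[14] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[15] B. Barak et al., "Beating the random assignment on constraint satisfaction problems of bounded degree," in *APPROX/RANDOM*, 2015.

[16] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, 1998.

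[17] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[18] L. Hambardzumyan, H. Hatami, and P. Hatami, "Dimension-free bounds and structural results in communication complexity," *Israel J. Math.*, vol. 253, 2023.
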